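# Odd Roots: Optimal Length-Dependent Deletion Rates for Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Deletion smoothing certifies sequence classifiers against edits, and AdaptDel enlarges its certificates by deleting a greater share of longer inputs. We ask how the deletion rate should depend on the length, and answer this when the two classes are hidden Markov sources. Each pair of sources has an integer order $m$, computable in polynomial time, and the best certified radius at length $n$ grows as $n^{1/(2m-1)}$. Every odd root occurs, and no other exponent does. For $m\ge2$ we find the leading constant, at which certified accuracy falls from one to one half. The AdaptDel schedule is optimal up to a constant when the classes differ in token frequencies. Otherwise its certified accuracy is asymptotically no better than that of a constant classifier. By contrast, a mechanism that only makes independent insertions certifies a linear radius for every pair.

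## 1 Introduction

Randomized smoothing turns an arbitrary classifier into one with provable robustness by voting over random corruptions of the input [4]. For sequences under edit distance, the established corruption is independent deletion of tokens [2, 3]. If each token survives with probability $\lambda$, the certified radius is of order $1/\lambda$. A fixed rate therefore gives a bounded radius, however long the input is.

Huang et al. [1] removed this restriction by deriving certificates for rates that vary with the input. Their methods, AdaptDel and AdaptDel+, keep a bounded expected number of tokens from a long input, so that $\lambda=k/n$ at length $n$. This schedule is supported by experiments. It yields a radius linear in $n$, provided the surviving tokens still reveal the class.

This raises a question that does not arise for fixed rates: *which function of the length is the right one?* Deletion removes tokens, and it also hides which survivors were neighbors. One might expect the balance between these losses to produce a continuum of growth rates. We show that for finite-state classes the possibilities are discrete. Our contributions are the following.

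- We give coordinates for a source in which deletion acts diagonally. The first level at which two sources differ is their *order* $m$ (Section 3.2).
- We prove that the optimal survival probability is $\Theta(n^{-1/(2m-1)})$ and the optimal radius is $\Theta(n^{1/(2m-1)})$, with a sharp constant for $m\ge2$ (Theorem 5). The upper bound covers every schedule and base classifier. It even covers certifiers that evaluate the base classifier on every subsequence of the input. A linear model on substrings of length at most $m$ attains it.
- Huang et al. remark that deletion supplies all the overlap that certification needs, so insertions are not required. We show that forgoing them can cost a factor $n^{1-1/(2m-1)}$ in the radius (Theorem 6).

## 2 Preliminaries

**Task.** Sequences are drawn from a finite vocabulary $\Omega$. A *source* is a stationary hidden Markov process. It is specified by an irreducible aperiodic stochastic matrix $A$ with stationary row vector $\pi$, and by nonnegative diagonal emission matrices $E_a$ with $\sum_{a\in\Omega}E_a=\mathrm{Id}$. A word $w$ of length $l$ has probability
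$$P(w)=\pi E_{w_1}AE_{w_2}\cdots AE_{w_l}\mathbf 1 .$$
This includes the stationary output of any language model with bounded context and positive next-token probabilities.

We fix distinct sources $P_0,P_1$. The label $y\in\{0,1\}$ is uniform, and the input consists of $n$ consecutive tokens of $P_y$. Limits are taken as $n\to\infty$, and constants may depend on the sources. We assume that $\Omega$ contains a token $\star$ that neither source emits, such as a misspelling.

**Deletion Smoothing.** A *schedule* assigns a deletion probability $\psi(n)=1-\lambda(n)$ to each length. The subsequence that survives is the *trace*. For a possibly randomized base classifier $f_{\rm b}$, let $p_y^\lambda(x;f_{\rm b})$ be the probability that it answers $y$ on a trace of $x$ with survival probability $\lambda$. The *score* is $p_y(x;f_{\rm b})=p_y^{\lambda(|x|)}(x;f_{\rm b})$.

**Edit Distance Certificates.** Let $B_r(x)$ be the set of sequences within $r$ insertions, deletions and substitutions of $x$. A fixed Monte Carlo budget cannot resolve scores arbitrarily near $1/2$. We therefore fix a margin $\gamma\in(0,1/2)$ and certify only when $p_y(x;f_{\rm b})\ge1/2+\gamma$. Subject to this, we consider the strongest certificates of two kinds.

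- The pair $(x,y)$ is *score-certified* at radius $r$ if $p_y(\cdot\,;f')>1/2$ on $B_r(x')$ for all $x',f'$ with $|x'|=|x|$ and $p_y(x';f')=p_y(x;f_{\rm b})$. This dominates the certificates of [1, 2, 3], which for a given schedule use only the length and the score.
- It is *subsequence-certified* at radius $r$ if $p_y(\cdot\,;f')>1/2$ on $B_r(x)$ for every $f'$ that agrees with $f_{\rm b}$ on the subsequences of $x$.

For either kind, $\mathrm{CertAcc}_n(r)$ is the probability that the input and its true label are certified at radius $r$. We write $\mathrm{TV}$ for total variation distance and $\Phi$ for the standard normal distribution function.

## 3 Optimal Deletion Schedules

Section 3.1 reduces certification to a statement about scores. Section 3.2 defines the order of a task, and Section 3.3 determines which scores can be attained. We combine these in Section 3.4 and compare with insertion in Section 3.5. The lemmas are proved in Appendix A.

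### 3.1 From Scores to Radii

The following bounds use the common-subsequence coupling of [2].

**Lemma 1.** *Let $x$ have length $n\ge r$ and contain no $\star$. Put $\psi=\psi(n)$, $\lambda=1-\psi$ and $\mu=p_y(x;f_{\rm b})$, and suppose $\mu\ge1/2+\gamma$. Let $\mu_r$ be the minimum of $p_y^\lambda(x';f_{\rm b})$ over subsequences $x'$ of $x$ with $|x'|\ge n-r$, and let*
$$\delta=\max_{|\bar n-n|\le r}\mathrm{TV}\big(\mathrm{Bin}(\bar n,\lambda(\bar n)),\mathrm{Bin}(\bar n,\lambda)\big).$$

*(a) Score certification at radius $r$ holds if $\mu-1+\psi^r-\delta>1/2$, and only if $\mu-1+\psi^r>1/2$.*

*(b) Subsequence certification holds if $\psi^r\mu_r-\delta>1/2$, and only if $\psi^r p^\lambda_y(x_1\cdots x_{n-r};f_{\rm b})>1/2$.*

Accordingly, we set $\Gamma(\mu)=-\ln(3/2-\mu)$ for score certificates and $\Gamma(\mu)=\ln(2\mu)$ for subsequence certificates. In both cases the relevant condition will be $\lambda r<\Gamma(\mu)$.

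### 3.2 The Order of a Task

Let $\Pi=\mathbf 1\pi$ and $N=A-\Pi$. The *deviation matrix* is
$$D=\sum_{g\ge1}(A^g-\Pi)=N(\mathrm{Id}-N)^{-1},$$
and it satisfies $\pi D=0$ and $D\mathbf 1=0$. Gaps between survivors are geometric. Hence the trace of an infinite sample is again a source $P^\lambda$, with the same emission matrices and with transition matrix
$$A_\lambda=\sum_{g\ge1}\lambda(1-\lambda)^{g-1}A^g=\Pi+\lambda D(\mathrm{Id}+\lambda D)^{-1}.\tag{1}$$
Its deviation matrix is $\lambda D$. So if we define
$$\kappa(w)=\pi E_{w_1}DE_{w_2}\cdots DE_{w_l}\mathbf 1,$$
then deletion multiplies $\kappa(w)$ by exactly $\lambda^{|w|-1}$. For a single token, $\kappa(a)=P(a)$.

The *order* $m$ of $(P_0,P_1)$ is the length of a shortest word with $\kappa_0(w)\ne\kappa_1(w)$.

**Lemma 2.** *The order is finite and depends only on the laws $P_0,P_1$. If the sources have $s_0$ and $s_1$ states, then $m\le s_0+s_1-1$, and $m$ can be found with polynomially many arithmetic operations.*

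Suppose $m\ge2$. The sources then share a token distribution $\nu$, and we write $\nu(u)=\prod_i\nu(u_i)$. Let $e(u,v)$ count the embeddings of $u$ as a subsequence of $v$ that use the first and last positions of $v$. For words with $2\le|u|\le m$ and $\nu(u)>0$, define
$$\beta(u)=(-1)^{m-|u|}\sum_{|v|=m}e(u,v)\big(\kappa_1(v)-\kappa_0(v)\big),\qquad I=\sum_u\frac{\beta(u)^2}{\nu(u)}.$$
We have $I>0$, because $\beta=\kappa_1-\kappa_0$ on words of length $m$. Finally, let $T(z)$ be the sum of $\beta(u)/\nu(u)$ over all occurrences of such words $u$ as contiguous substrings of $z$.

### 3.3 Analysis of the Scores

A trace has about $\lambda n$ tokens, each carrying a signal of size $\lambda^{m-1}$. This suggests a squared signal-to-noise ratio proportional to $n\lambda^{2m-1}$, which the next lemma confirms.

**Lemma 3.** *Let $m\ge2$ and $In\lambda^{2m-1}\to t^2$, where $0\le t<\infty$. Let $Z$ be the trace of the input.*

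*(a) The total variation distance between the laws of $Z$ under the two labels tends to $2\Phi(t/2)-1$.*

*(b) For each $t>0$ there is a Lipschitz function $\mathrm{thr}$ such that, if $In\lambda^{2m-1}=t^2$ for large $n$, then under label $y$*
$$W_y:=(2y-1)\,\frac{T(Z)-\mathrm{thr}(|Z|)}{\sqrt{I\lambda n}}\ \Longrightarrow\ \mathcal N(t/2,1).$$

This controls scores averaged over inputs. Certification concerns individual inputs, so we also need concentration that is uniform over base classifiers.

**Lemma 4.** *For each source there is a constant $C$ such that a sample $X$ of any length satisfies $\operatorname{Var}p_y^\lambda(X;f_{\rm b})\le C\lambda$ for all $\lambda$ and $f_{\rm b}$.*

### 3.4 Certification under the Best Schedule

**Theorem 5.** *Fix either kind of certificate, and let $d=2m-1$.*

*If $m=1$, there are $k,c>0$ and a base classifier such that $\mathrm{CertAcc}_n(cn)\to1$ under any schedule with $\lambda(n)=k/n$ for large $n$. For every schedule and classifier, $\mathrm{CertAcc}_n(n)\le1/2$.*

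*If $m\ge2$, define*
$$R_n=c_m(In)^{1/d},\qquad c_m=\max_{1/2+\gamma\le\mu<1}\frac{\Gamma(\mu)}{(2\Phi^{-1}(\mu))^{2/d}}.$$
*Then the following hold for every $\varepsilon\in(0,1)$.*

*(a) For some $t>0$, the schedule $\lambda(n)=\min\{1,(t^2/(In))^{1/d}\}$ and the base classifier $\mathbf 1\{T(z)>\mathrm{thr}(|z|)\}$ give $\mathrm{CertAcc}_n((1-\varepsilon)R_n)\to1$.*

*(b) For every schedule and base classifier, even one chosen separately for each $n$, we have $\limsup\mathrm{CertAcc}_n((1+\varepsilon)R_n)\le1/2$.*

*(c) If $\lambda(n)=o(n^{-1/d})$, then $\limsup\mathrm{CertAcc}_n(0)\le1/2$ for all base classifiers.*

By Lemma 1, no certified radius exceeds $\ln2/\lambda(n)$. Together with (c), this forces the order of magnitude of the optimal schedule. Part (c) applies to AdaptDel with its published parameters, and to AdaptDel+ with any finite set of bins.

*Proof.* Let $m=1$ and $\lambda=k/n$. By Lemma 8(a) in the appendix, the trace is asymptotically a Poisson($k$) number of independent tokens. Let $f_{\rm b}$ threshold the frequency of a token whose probability differs between the classes. For large $k$, both mean scores have limits above $1/2+\gamma$, and the scores concentrate by Lemma 4. For $r\le cn$ we have $\psi^r\ge1-kc$ and $\delta\le kc$, so $c=\gamma/(3k)$ suffices in Lemma 1(a). Score certification implies subsequence certification. For the upper bound, any two inputs of length $n$ are within distance $n$, so at most one label can be certified at that radius.

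*(a)* Choose $\mu^*>1/2+\gamma$ and $t=2\Phi^{-1}(\mu^*)$ with $\Gamma(\mu^*)>(1-\varepsilon)c_mt^{2/d}$. Let $r=\lfloor(1-\varepsilon)R_n\rfloor$. Then $\lambda r\to(1-\varepsilon)c_mt^{2/d}$, so
$$\lim\psi^r>e^{-\Gamma(\mu^*)}.\tag{2}$$
For $|\bar n-n|\le r$ we have $|\lambda(\bar n)-\lambda|=O(\lambda r/n)=O(1/n)$. The two binomials defining $\delta$ thus have relative entropy $O(1/(\lambda n))$, and $\delta\to0$. By Lemmas 3(b) and 4, the score tends to $\mu^*$ in probability. Now (2) and Lemma 1(a) settle the score certificate.

For the subsequence certificate, let $x'$ omit at most $r$ tokens of $x$. Its trace arises from that of $x$ by removing at most $\lambda r=O(1)$ tokens in expectation. Each removal changes $T(z)-\mathrm{thr}(|z|)$ by $O(1)$. So for fixed $\eta>0$, Markov's inequality gives
$$\mu_r\ge\Pr(W_y>\eta\mid x)-O\big(1/(\eta\sqrt{\lambda n})\big).$$
By Lemmas 3(b) and 4, the right side tends to $\Phi(t/2-\eta)$ in probability. Take $\eta$ small and apply (2) and Lemma 1(b).

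*(b)* Let $r=\lfloor(1+\varepsilon)R_n\rfloor$, and suppose $\mathrm{CertAcc}_n(r)\ge1/2+\eta$ along a subsequence. Each class is then certified with probability at least $2\eta$. Lemma 1 gives $\lambda\le\ln2/r$, so we may pass to a subsequence on which $In\lambda^d\to t^2<\infty$. By Lemma 4, we may also assume that the score of the true label $y$ converges in probability to a constant $\mu^{(y)}$. Lemma 3(a) gives
$$\mu^{(0)}+\mu^{(1)}\le2\mu^*,\qquad\text{where }\mu^*=\Phi(t/2).\tag{3}$$
The margin requirement forces both limits to be at least $1/2+\gamma$. Hence $\mu^*\ge1/2+\gamma$.

Since $n-r\sim n$, the same reasoning gives (3) for the prefix scores in Lemma 1(b). So for one of the labels, the score in the necessary condition has a limit of at most $\mu^*$. That condition and $\psi^r\le e^{-\lambda r}$ yield $\lim\lambda r\le\Gamma(\mu^*)$. However,
$$\lim\lambda r=(1+\varepsilon)c_mt^{2/d}\ge(1+\varepsilon)\Gamma(\mu^*)>\Gamma(\mu^*),$$
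which is a contradiction.

*(c)* Here $t=0$, so (3) holds with $\mu^*=1/2$. The margin requirement cannot then hold for both classes. ∎

### 3.5 Beyond Deletion

**Theorem 6.** *There is a family of smoothing mechanisms, depending only on $\Omega$ and a parameter $k$, with the following properties. Each mechanism keeps every input token and inserts independent random strings around them. The law of each inserted string depends only on the adjacent token and the input length. For every pair of distinct sources, there are $k,c>0$ and a base classifier whose score-certified accuracy at radius $cn$ tends to one.*

*Proof sketch.* Before each token $a$, insert uniform tokens until $a$ itself is drawn. The output then looks like uniform noise, except just before a known stopping point. We mark about $k$ such points, and each reveals a short noisy window of the input. Fillers of heavy-tailed length absorb the effect of edits elsewhere. The full proof is in Appendix B.

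If correlated noise is acceptable, there is a simpler remedy. Let $\ell$ be the length of a word whose probability differs between the classes, and run AdaptDel on the sequence of overlapping $\ell$-grams. These sequences form sources of order one, and one edit of the input causes at most $\ell$ edits to them. Theorem 5 then gives a linear radius.

## 4 Examples

**Markov Chains.** For a fully observed chain, $\kappa(ab)=\pi_aD_{ab}$, and $D$ determines $A$. Two distinct chains with the same stationary law therefore have order two, with
$$I=\sum_{a,b}\frac{\pi_a}{\pi_b}(D_1-D_0)_{ab}^2 .$$
For $\gamma\le1/4$, the optimal radius is about $0.27\,(In)^{1/3}$ with score certificates and $0.33\,(In)^{1/3}$ with subsequence certificates. For fair coin flips against a symmetric binary chain with neighbor correlation $\theta$, we get $I=\theta^2/(1-\theta)^2$.

**Direction of Time.** Reversing a source reverses the argument of $\kappa$. On words of length at least two, $\kappa$ sums to zero over the first token and over the last. For tokens $\pm1$, this makes $\kappa(avb)$ equal to $a\cdot b$ times a function of $v$, which is invariant under reversal when $|v|\le1$. Telling an irreversible binary source from its reversal thus has order at least four, and radius $O(n^{1/7})$.

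**All Orders.** Every odd root occurs, and the bound of Lemma 2 is attained.

**Proposition 7.** *For each $s\ge2$, some binary source with $s$ states has order exactly $s$ against an i.i.d. source.*

*Proof.* Take an orthonormal basis $v_0,\dots,v_{s-2}$ of $\mathbf 1^\perp\subset\mathbb R^s$ with $v_0\propto e_1-\mathbf 1/s$. Let $D$ annihilate $\mathbf 1$ and send $v_i$ to $\theta v_{i+1}$, with indices taken cyclically. Let $\pi$ be uniform. For small $\theta>0$, the matrix $A=\Pi+D(\mathrm{Id}+D)^{-1}$ is positive and doubly stochastic, and its deviation matrix is $D$. Emit $1$ in the first state and $0$ elsewhere.

For $|w|\ge2$, substituting $E_0=\mathrm{Id}-E_1$ writes $s\,\kappa(w)$ as a signed sum of products $\prod_i(D^{j_i})_{11}$ with $j_i\ge1$ and $\sum_ij_i=|w|-1$. Now $(D^j)_{11}$ vanishes for $1\le j<s-1$ and not for $j=s-1$. So $\kappa(w)=0$ for $2\le|w|<s$, while $\kappa(10^{s-2}1)\ne0$. The i.i.d. source with the same token frequencies has $\kappa(w)=0$ whenever $|w|\ge2$. ∎

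## 5 Related Work

**Deletion Smoothing.** Fixed-rate certificates are due to [2, 3], and variable-rate certificates to [1]. These works certify a given classifier under a given schedule. To our knowledge, the optimum over schedules and classifiers has not been determined before. For Gaussian noise, Súkeník et al. [5] bound how quickly the noise level can vary between nearby inputs. Our obstruction is different: Theorem 5(b) uses only substitutions, which leave the rate unchanged.

**Information in a Trace.** Following Jeong and Pernice [6], Sun [7] showed that a trace carries $\Theta(\lambda^3)$ nats per token about an i.i.d. input. That quantity concerns the individual string, whereas classification concerns its source. Closer to our setting, Ferreira Pinto and Harms [8] showed that testing whether the $n$ runs of a string have equal lengths takes a trace of length $\tilde\Theta(n^{4/5})$. For thinned integer random variables, Harremoës et al. [9] related the rate of Poisson approximation to the first nonzero Poisson–Charlier moment. The order plays a similar role for words.

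**Techniques.** The numbers $\kappa(w)$ are Boolean cumulants [10] summed over all gaps. The bound in Lemma 2 adapts the equivalence test for probabilistic automata [11]. Extending a hidden Markov filter to complex parameters follows Han and Marcus [12]. Lemma 4 is a spectral independence argument [13], and Lemma 8 uses the separation decomposition behind strong stationary times [14]. The insertion mechanism rests on the classical greedy embedding of a word in random text.

## 6 Conclusion

For hidden Markov classes, one computable integer determines how the deletion rate should scale with length. The schedule $1-k/n$ is the first in a discrete family $1-\Theta(n^{-1/(2m-1)})$, and it is the right one exactly when token frequencies separate the classes. When the label depends on token order alone, independent deletion loses a polynomial factor that other mechanisms avoid.

## Limitations

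The results are asymptotic, for two fixed sources and a fixed score margin. They do not cover margins that vanish with $n$, or sources with long-range dependence. Rates depend on length only, since a rate that reads the content could classify the input itself and signal the label through the trace length. The mechanism of Theorem 6 produces outputs of typical length $n^4$, so it establishes a separation and is not a practical defense.

## A Proofs for Deletion

Throughout, we use that $A^g(u,v)=\pi_v(1+O(\rho^g))$ for some $\rho\in(0,1)$.

### A.1 Proof of Lemma 1

Given its size, the set of survivors is uniform. So smoothing $\bar x\in B_r(x)$ with $\lambda$ in place of $\lambda(|\bar x|)$ changes any score by at most $\delta$. Let $x'$ be a common subsequence of $x$ and $\bar x$ that omits at most $r$ tokens of each. In either sequence, all omitted tokens are deleted with probability at least $\psi^r$. For any base classifier, therefore,
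$$p_y^\lambda(\bar x)\ge\psi^rp_y^\lambda(x'),\qquad 1-p_y^\lambda(x)\ge\psi^r\big(1-p_y^\lambda(x')\big).$$
These inequalities give both sufficient conditions.

For necessity in (b), replace the last $r$ tokens by $\star$. Modify $f_{\rm b}$ to answer $1-y$ whenever it sees $\star$. The resulting score is $\psi^rp_y^\lambda(x_1\cdots x_{n-r})$.

For necessity in (a), take distinct tokens $a,b\ne\star$ and the input $a^{n-r}b^r$. Build a classifier with score $\mu$ there by assigning the answer $y$ first to traces containing $b$, which have mass $1-\psi^r$. Let it answer $1-y$ on traces containing $\star$. Its score at $a^{n-r}\star^r$ is $\max\{0,\mu-1+\psi^r\}$. ∎

### A.2 Proof of Lemma 2

Define $b^\lambda(u)$ as $\kappa(u)$ with $A_\lambda-\Pi$ in place of $D$. Writing each $A_\lambda$ as $\Pi+(A_\lambda-\Pi)$ gives
$$P^\lambda(w)=\sum_{w=u^{(1)}\cdots u^{(j)}}\ \prod_ib^\lambda(u^{(i)}),\tag{4}$$
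where the sum is over factorizations into nonempty words. For small $\lambda$, equation (1) gives $A_\lambda-\Pi=\sum_{g\ge1}(-1)^{g-1}\lambda^gD^g$. Inserting $\mathrm{Id}=\sum_aE_a$ between consecutive copies of $D$ yields
$$b^\lambda(u)=\sum_{l\ge|u|}(-1)^{l-|u|}\lambda^{l-1}\sum_{|v|=l}e(u,v)\kappa(v).\tag{5}$$

By (4), the law of the source determines $b^\lambda$ recursively. It therefore determines $\kappa(u)=\lim_{\lambda\to0}\lambda^{1-|u|}b^\lambda(u)$. Conversely, if $\kappa_0=\kappa_1$, then $P_0^\lambda(w)=P_1^\lambda(w)$ for small $\lambda$. Both sides are rational functions without poles in $[0,1]$, so equality extends to $\lambda=1$. This contradicts $P_0\ne P_1$, so $m$ is finite.

For each word $w$ of length $j\ge1$, concatenate the two sources' row vectors $\pi E_{w_1}D\cdots DE_{w_j}$. Let $V_l\subseteq\mathbb R^{s_0+s_1}$ be the span of these vectors over $j\le l$. With block diagonal matrices,
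$$V_{l+1}=V_1+\sum_aV_lDE_a,$$
so the spaces grow strictly until they stabilize. The order is the first $l$ for which $V_l$ is not orthogonal to $(\mathbf 1,-\mathbf 1)$. The space $V_1$ contains the concatenated stationary vector, which is annihilated by $D$ and orthogonal to $(\mathbf 1,-\mathbf 1)$. As $m$ is finite, this vector cannot span $V_1$. Hence $m+1\le\dim V_m\le s_0+s_1$. Gaussian elimination computes the spaces. ∎

### A.3 Decoupling the Trace Length

The trace length $K\sim\mathrm{Bin}(n,\lambda)$ depends on the gaps, and so do the tokens of the trace. We show that this dependence is negligible.

**Lemma 8.** *Let $\lambda\to0$. The trace of $n$ tokens of a source $P$ is within $o(1)$ in total variation of:*

*(a) $K$ independent tokens with law $(P(a))_{a\in\Omega}$, if $\lambda n$ is bounded;*

*(b) the first $K$ tokens of a sample of $P^\lambda$ independent of $K$, if $\lambda n\to\infty$.*

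*Proof.* Write $A^g=(1-\theta_g)\Pi+\theta_g\tilde A_g$, with $\tilde A_g$ stochastic and $\theta_g=\min\{1,C\rho^g\}$. Let $G_1,G_2,\dots$ be the geometric gaps in an infinite sample. Independently draw i.i.d. integers $\tau_i\ge0$ with $\Pr(\tau_i\ge g)=\theta_g$ for $g\ge1$. Call gap $i$ *long* if $G_i>\tau_i$. Generate the hidden state of the $i$th survivor from $\pi$ if its gap is long, and by a step of $\tilde A_{G_i}$ otherwise. This gives the correct joint law of gaps and tokens. Moreover,
$$\Pr(G_i\le\tau_i)=\lambda\,\mathbb E\min(G_i,\tau_i)=O(\lambda).\tag{6}$$
In case (a), $K$ is tight, so the first $K$ gaps are all long with probability $1-o(1)$. This proves (a).

For (b), let $\mathcal F$ be generated by the $\tau_i$, the set of long gaps, the lengths of the other gaps, and the infinite trace. Given $\mathcal F$, the excesses $G_i-\tau_i$ of the long gaps are independent geometric variables with parameter $\lambda$.

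Let $N_k$ count the long gaps among the first $k$, and put $\Delta_k=\sum_{i\le k}\min(G_i,\tau_i)$. Suppose gap $k+1$ is long. Then $K=k$ whenever the first $N_k$ excesses sum to at most $n-\Delta_k$ and the first $N_k+1$ sum to more. So, provided $\Delta_k\le n$,
$$\Pr(K=k\mid\mathcal F)\ge\mathbf 1\{\text{gap }k+1\text{ is long}\}\cdot\mathrm{Bin}(n-\Delta_k,\lambda)\{N_k\}.\tag{7}$$

Fix $B$ and consider $|k-\lambda n|\le B\sqrt{\lambda n}$. We have $\mathbb E\Delta_k=O(k)=o(n)$. By (6), $N_k+\lambda\Delta_k-k$ is a sum of $k$ independent centered variables, each of variance $O(\lambda)$. Therefore
$$N_k-\lambda(n-\Delta_k)=k-\lambda n+o_P(\sqrt{\lambda n}).$$
By the local limit theorem for binomials, the right side of (7) divided by $\Pr(K=k)$ tends to one in probability, uniformly over these $k$. Letting $B\to\infty$ gives
$$\sum_k\mathbb E\big(\Pr(K=k)-\Pr(K=k\mid\mathcal F)\big)_+\to0 .$$
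The left side is the expected total variation distance between the conditional and unconditional laws of $K$. This proves (b). ∎

### A.4 Proof of Lemma 3

We restrict attention to tokens with $\nu(a)>0$. By passing to subsequences, we may assume that $\lambda n$ is bounded or tends to infinity. In the first case $t=0$, and Lemma 8(a) gives the claim. In the second case, Lemma 8(b) reduces the problem to samples $Z_1\cdots Z_k$ of $P_y^\lambda$ with deterministic lengths $k=\lambda n+O(\sqrt{\lambda n})$. Note that $Ik\lambda^{2m-2}\to t^2$.

**Step 1: a uniform expansion.** By (5),
$$b_1^\lambda(u)-b_0^\lambda(u)=\lambda^{m-1}\beta(u)+O(\lambda^m),$$
where $\beta(u)=0$ if $|u|=1$ or $|u|>m$. Also $b_y^\lambda(a)=\nu(a)$, and $b^\lambda_y(u)=O(\lambda)$ for $|u|\ge2$. Subtract the two instances of (4). A term of order $\lambda^{m-1}$ arises only when one factor supplies $\beta(u)$ and all others are single tokens. Hence, for each fixed $w$,
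$$P_1^\lambda(w)-P_0^\lambda(w)=\lambda^{m-1}\nu(w)T(w)+O(\lambda^m).\tag{8}$$
Since $P_0^\lambda(w)=\nu(w)+O(\lambda)$, the next-token probabilities satisfy
$$\frac{P_1^\lambda(a\mid w)}{P_0^\lambda(a\mid w)}=1+\lambda^{m-1}\big(T(wa)-T(w)\big)+O(\lambda^m).\tag{9}$$

We claim that the error in (9) is uniform in $w$. For each source, $P^\lambda(a\mid w)=\pi_wE_a\mathbf 1$, where $\pi_\varnothing=\pi$ and
$$\pi_{wa}=\pi+\frac{\pi_wE_a(A_\lambda-\Pi)}{\pi_wE_a\mathbf 1}.$$
Allow $\lambda$ to be complex. If $\|\pi_w-\pi\|_1\le\nu_{\min}/2$, then the denominator has modulus at least $\nu_{\min}/2$, and $\|\pi_{wa}-\pi\|_1\le C|\lambda|$. By induction, the first bound holds for all $w$ on one disc $|\lambda|\le\lambda_0$. On that disc the ratio in (9) is analytic and bounded by $3$. Cauchy's estimates now give the uniform error.

**Step 2: the statistic $T$.** Put $h_i(z)=T(z_1\cdots z_i)-T(z_1\cdots z_{i-1})$. It is bounded and depends on at most the last $m$ tokens. Because $\pi D=0$ and $D\mathbf 1=0$, the function $\beta(u)$ sums to zero over the first token of $u$, and also over the last.

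Let $\tilde Z$ be i.i.d. with law $\nu$. The zero sum over the last token makes the $h_i(\tilde Z)$ martingale differences. The zero sum over the first token makes the contributions of different suffix lengths orthogonal, so $\mathbb Eh_i(\tilde Z)^2=I$ for $i\ge m$. The law of large numbers and the central limit theorem for finitely dependent sequences give
$$\frac1k\sum_{i\le k}h_i^2\to I\ \text{ in probability},\qquad\frac{T-\mathbb ET}{\sqrt{Ik}}\Longrightarrow\mathcal N(0,1).\tag{10}$$

These limits also hold under $P_y^\lambda$. To see this, write $A_\lambda=(1-C\lambda)\Pi+C\lambda\tilde A$ with $\tilde A$ stochastic. At each step, toss a coin with heads probability $C\lambda$. On tails, use an independent stationary state and its token $\tilde Z_i$. On heads, take a step of $\tilde A$ and emit afresh.

The difference $\eta_i=h_i(Z)-h_i(\tilde Z)$ is bounded, and is nonzero with probability $O(\lambda)$. For $j\ge i+m$, forcing coin $i+1$ to tails makes $\eta_j$ independent of $\eta_i$. This changes $\eta_j$ only if coins $i+1,\dots,j-m+1$ were all heads. Hence $\operatorname{Cov}(\eta_i,\eta_j)=O((C\lambda)^{j-i-m+1})$ for such pairs, and the other covariances are $O(\lambda)$. So $\operatorname{Var}\sum_{i\le k}\eta_i=O(\lambda k)=o(k)$, and (10) transfers.

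**Step 3: part (a).** Let $\xi_i$ be the ratio in (9) minus one, evaluated at $w=Z_1\cdots Z_{i-1}$ and $a=Z_i$. Under $P_0^\lambda$ these are martingale differences, uniformly of size $O(\lambda^{m-1})$. By (9) and (10), $\sum_i\xi_i^2\to t^2$ in probability.

The martingale central limit theorem [15] states that if the differences are uniformly $o(1)$ and their squares sum to $t^2+o_P(1)$, then their sum converges to $\mathcal N(0,t^2)$. So the likelihood ratio $\Lambda=\prod_i(1+\xi_i)$ satisfies
$$\ln\Lambda=\sum_i\xi_i-\frac12\sum_i\xi_i^2+o_P(1)\Longrightarrow\mathcal N(-t^2/2,t^2).$$
The total variation distance equals $\mathbb E_0(1-\Lambda)_+$, which tends to $2\Phi(t/2)-1$.

**Step 4: part (b).** By stationarity, $\mathbb E_yT=kM_y(\lambda)+O(1)$, where
$$M_y(\lambda)=\sum_u\frac{\beta(u)}{\nu(u)}P_y^\lambda(u).$$
This function is Lipschitz on $[0,1]$. Every proper substring of $u$ misses its first or last position, so the zero sums give $\sum_u\beta(u)T(u)=I$. By (8),
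$$M_1(\lambda)-M_0(\lambda)=I\lambda^{m-1}+O(\lambda^m).$$

The base classifier does not see $n$, so it estimates the rate from the trace length. With $\bar M=(M_0+M_1)/2$, define
$$\hat\lambda_k=\min\{1,(t^2/(Ik))^{1/(2m-2)}\},\qquad\mathrm{thr}(k)=k\bar M(\hat\lambda_k).$$
The function $\mathrm{thr}$ is Lipschitz, and $\hat\lambda_{\lambda n}=\lambda$. For $k=\lambda n+O(\sqrt{\lambda n})$ we get $\mathrm{thr}(k)=k\bar M(\lambda)+O(\lambda\sqrt k)$. Therefore
$$\mathbb E_yW_y=\frac{kI\lambda^{m-1}}{2\sqrt{I\lambda n}}+o(1)\to\frac t2,$$
and (10) completes the proof. ∎

### A.5 Proof of Lemma 4

Let $Y_i$ be the pair consisting of the hidden state and the token at position $i$. These pairs form a Markov chain. Condition on $Y_S$ for an arbitrary set $S$, and take $i<j$ outside $S$. If $S$ has a point between them, then $Y_i$ and $Y_j$ are conditionally independent. Otherwise their joint law is proportional to $\alpha(u)\alpha'(v)(1+O(\rho^{j-i}))$ for some nonnegative $\alpha,\alpha'$. In both cases, any two functions of them have correlation $O(\rho^{j-i})$. So there is $C\ge1$ such that, under every such conditioning and for all functions $\varphi_i$,
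$$\operatorname{Var}\sum_i\varphi_i(Y_i)\le C\sum_i\operatorname{Var}\varphi_i(Y_i).$$

Let $F=p_y^\lambda(X;f_{\rm b})$, and take $\varphi_i=\mathbb E[F\mid Y_S,Y_i]$. Conditionally on $Y_S$, we have $\sum_i\operatorname{Var}\varphi_i=\operatorname{Cov}(F,\sum_i\varphi_i)$. The Cauchy–Schwarz inequality then gives
$$\sum_{i\notin S}\operatorname{Var}(\varphi_i\mid Y_S)\le C\operatorname{Var}(F\mid Y_S).$$

Now reveal the positions in uniformly random order. Step $j+1$ adds at most $C\operatorname{Var}F/(n-j)$ to the variance of the conditional expectation of $F$. After $k$ steps this variance is at most $(2Ck/n)\operatorname{Var}F$, a bound that is trivial for $k>n/2$. Averaging over $k\sim\mathrm{Bin}(n,\lambda)$ shows that the set $S$ of survivors satisfies
$$\operatorname{Var}\mathbb E[F\mid S,Y_S]\le2C\lambda\operatorname{Var}F.$$

Finally, let $V\in[0,1]$ be the probability that $f_{\rm b}$ answers $y$ on $X_S$. Since $F=\mathbb E[V\mid X]$,
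$$\operatorname{Var}F=\operatorname{Cov}(F,V)=\operatorname{Cov}(\mathbb E[F\mid S,Y_S],V)\le\tfrac12\sqrt{2C\lambda\operatorname{Var}F}.$$
Hence $\operatorname{Var}F\le C\lambda/2$. ∎

## B Certification by Insertion

This appendix proves Theorem 6.

**Mechanism.** Let $q=|\Omega|$. Let $L$ be the positive stable variable with $\mathbb Ee^{-uL}=\exp(-u^{1/4})$. It has a density, it satisfies $\mathbb EL^{-1/2}<\infty$, and a sum of $j$ independent copies has the law of $j^4L$. A *filler* is a uniform string over $\Omega$ whose length is Poisson, with a fresh copy of $L$ as its mean.

On an input of length $n$, each token $a$ independently emits the following:

1. a filler;
2. uniform tokens up to and including the first $a$;
3. a new marker symbol, with probability $\min\{1,k/n\}$.

After the last token, append $n$ more fillers. The input is always a subsequence of the output.

**Stability.** We show that for all $k,\eta>0$ there is $c>0$ with the following property. For large $n$, any $x$ of length $n$ and any $\bar x\in B_{cn}(x)$ have output laws within $\eta$ in total variation.

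Call a token *muted* if it skips item 2, and treat the final fillers as muted tokens. Condition on the marker positions, which cut the output into independent segments. A segment can be generated as a prefix of an infinite uniform string by moving a pointer. Each token advances the pointer by its filler length. Unless muted, it then moves the pointer to the next occurrence of that token.

Consider muting one token that is followed by $j\ge1$ others in its segment, some of which may already be muted. Condition on all the Poisson means, and let $L^*$ be the largest among those $j$ tokens. Run both versions on the same uniform string, with the same filler lengths, until just before the filler with mean $L^*$.

Every move is a nondecreasing map, so the pointer of the muted version is never ahead. Each search has mean length $q$, and the other pointer makes exactly one more search. The expected lag is therefore $q$. Shifting a Poisson($L^*$) variable by one changes its law by its largest point mass, which is at most $(L^*)^{-1/2}$. We can thus couple the two lengths of this filler so that the pointers meet, except with probability at most $q(L^*)^{-1/2}$. Afterwards they move together.

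The maximum $L^*$ is at least the average of the $j$ means, which has the law of $j^3L$. So muting this token changes the output law by $O(j^{-3/2})$. The expected number of segments is at most $k+1$. Muting all but the last $j_0$ tokens of every segment therefore costs $O((k+1)j_0^{-1/2})$ in total variation. Choose $j_0$ to make this at most $\eta/3$, and mute in this way for both $x$ and $\bar x$.

Now couple the markers along an optimal alignment of $x$ and $\bar x$. With probability $1-O_{k,j_0}(\sqrt c)$, three things hold:

- the markers fall on the same matched tokens;
- no marker lies within $j_0$ positions of an edit;
- every segment has at least $\sqrt c\,n$ input tokens, counting muted ones.

On this event, corresponding segments start with uniform strings whose lengths are Poisson with means $j^4L$ and $\bar\jmath^{\,4}L$, where $\bar\jmath/j=1+O(\sqrt c)$. These strings are followed by independent endings with the same law. Since $L$ has a density, $\mathrm{TV}(L,\alpha L)\to0$ as $\alpha\to1$. For small $c$ the remaining distance is thus at most $\eta/3$, which proves stability.

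**Accuracy.** Let $w$ be a shortest word with $P_0(w)\ne P_1(w)$, and put $\ell=|w|$. Apply items 1 and 2 to $\ell$ tokens drawn from $P_y$. Let $Q_y$ be the probability that the result ends in $w$.

With probability $(eq)^{-(\ell-1)}$, independently of the input, nothing is inserted before any of the last $\ell-1$ tokens. The last $\ell$ output tokens then copy the input. Otherwise, they are determined by the emissions of the last $\ell-1$ input tokens, whose law is the same in both classes. Therefore
$$Q_1-Q_0=(eq)^{-(\ell-1)}\big(P_1(w)-P_0(w)\big)\ne0.$$

Let $f_{\rm b}$ compare the fraction of markers immediately preceded by $w$ with $(Q_0+Q_1)/2$. By the ergodic theorem, the $\ell$-gram frequencies of the input converge to those of $P_y$. Given such an input, the markers asymptotically supply a Poisson($k$) number of independent Bernoulli($Q_y$) trials. So for large $k$, the score of the true label exceeds $1/2+\gamma$ with probability tending to one.

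Finally, apply stability with $\eta=\gamma/2$. Any base classifier with such a score, at any input of length $n$, has score above $1/2$ throughout the ball of radius $cn$. This is score certification. ∎
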